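\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{The irreducible error in learning gradient descent and conjugate gradient algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of gradient descent (GD) and of the conjugate gradient (CG) recursion with fixed coefficients can be selected from sample instances. For convex $L$-smooth instances on which each step contracts the distance to the minimizer by a factor $1-\beta$, Jiao, Liu and Chen state that the best parameters can be $(C+\epsilon,\delta)$-learned for every $C>0$, when the cost is the sum of the distances from the iterates to the minimizer. We show that their stopping test $\|\nabla f\|\le\nu$ makes this impossible with any number of samples, and we determine how small $C$ can be. Consider GD with step sizes in $[1/(2L),1/L]$ and $\beta<1/4$. The least $C$ that is attainable for every bound on the initial distance is $\Theta(\nu/(L\beta^2))$. When the cost is the number of iterations and $1/\beta$ is not an integer, it is exactly $\lceil1/\beta\rceil-2$, where the value $1$ had been stated. We also separate the two methods. On uniformly analytic, uniformly strongly convex instances, GD can be learned with $C=0$. On one such class in dimension three, with any sufficiently small range of conjugate parameters near zero, CG cannot.
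\end{abstract}

\section{Introduction}

Gradient descent (GD) and conjugate gradient (CG) methods minimize a function by repeating a simple update until the gradient is small. GD has one parameter, the step size. CG adds a multiple of the previous displacement, and so has a second one, the conjugate parameter. As in \cite{JLC}, we keep both parameters fixed during a run, so that CG means the two-term recursion also known as the heavy-ball method \cite{Polyak}. When many related problems are to be solved, it is natural to learn these parameters from examples. Guarantees for doing so on quadratic problems are given in \cite{WYWG}.

Gupta and Roughgarden \cite{GR} formulated parameter selection as a statistical learning problem. For GD they considered smooth convex functions on which every step makes guaranteed progress, with the number of iterations as the cost. Their guarantee, as stated in \cite[Theorem 3]{JLC}, is an error of $1+\epsilon$ from $\tilde O(H^3/\epsilon^2)$ samples, where $H$ bounds the number of iterations. Jiao, Liu and Chen \cite{JLC} attributed the additive $1$ to the integrality of the cost. Guided by the primal integral of Berthold \cite{Berthold}, they replaced the cost by the sum of the distances from the iterates to the minimizer. They stated that the error then becomes $C+\epsilon$ for every $C>0$, with $\tilde O(H^3/\epsilon^2)$ samples for GD and $\tilde O(H^4/\epsilon^2)$ samples for CG.

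Later work has concentrated on objectives of bounded algebraic complexity. Sharma \cite{S25} bounds the pseudo-dimension of step size and momentum tuning for piecewise polynomial objectives, and of step size tuning for Pfaffian objectives. In \cite{S26} he gives nearly matching lower bounds for GD on piecewise quadratic, possibly discontinuous objectives. Upper and lower bounds for other structured tuning problems appear in \cite{LNN,NN}. In these settings the pseudo-dimension is finite, and the question is how many samples are needed.

We ask a different question: {\it how small can the constant $C$ be when the number of samples is unlimited?} We call the answer the irreducible error. The closest earlier negative result is the example in Appendix A of \cite{GR}. There the first step lands either on a flat or on a sloped region, which gives infinite pseudo-dimension. That example lies outside the assumptions of \cite{GR,JLC}, and it is the reason they were imposed. Balcan, Sandholm and Vitercik \cite{BSV} give abstract unlearnable classes whose costs are close to constants in $L^p$. We borrow from \cite{GR} the idea of encoding a set of step sizes in the landing point of the first step. We carry it out inside the assumptions, using a Huber-type function, which is a familiar worst case for GD \cite{DT}.

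Our contributions are as follows.
\begin{enumerate}
\item We prove that the irreducible error of GD is positive for both costs, already for $C^\infty$ convex functions on $\R^2$ and step sizes at most $1/L$ (Theorems 2 and 3). For the number of iterations it can be arbitrarily large. Thus Theorems 3 and 5 of \cite{JLC} are false for the algorithm stated there, which stops on the gradient norm.
\item We give corrected guarantees for step sizes at most $1/L$ (Theorem 4). On the interval $[1/(2L),1/L]$, with $\beta<1/4$ and large initial distances, they match the lower bound within a constant factor for the sum of distances. For the number of iterations they match it exactly in the limit of large initial distance, if $1/\beta$ is not an integer. Corollary 1 covers other intervals.
\item We show that the second parameter changes what is learnable. Uniform analyticity and strong convexity remove the irreducible error of GD (Theorem 5). They do not remove that of CG, for step sizes in $[1/2,3/2]$ and small conjugate parameters, even at condition number $5/2$ (Theorem 7). On smooth convex functions, CG with small conjugate parameters also inherits the lower bounds of Theorem 2 (Theorem 6).
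\end{enumerate}

Section 2 sets up the framework and a tool for lower bounds. Sections 3 and 4 treat GD and CG, and Section 5 lists what remains open. The proofs are in the appendix.

\section{Background of learning complexity}

A selection problem consists of a set $\Pi$ of instances, a set $\Omega$ of parameters and a bounded cost $\ell:\Omega\times\Pi\to[0,\infty)$. The \emph{error} of $\omega\in\Omega$ under a distribution $\mathcal D$ on $\Pi$ is
\[
\mathbf E_{x\sim\mathcal D}\,\ell(\omega,x)-\inf_{\omega'\in\Omega}\mathbf E_{x\sim\mathcal D}\,\ell(\omega',x).
\]
A learner sees its sample instances in full. It may be randomized, and its running time is not limited.

\begin{definition}[$(\epsilon,\delta)$-learning \cite{GR}]
A learner $(\epsilon,\delta)$-learns from $m$ samples if, for every $\mathcal D$, its output on $m$ independent draws from $\mathcal D$ has error at most $\epsilon$ with probability at least $1-\delta$.
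\end{definition}

\begin{definition}[Irreducible error]
$C^*(\ell)$ is the infimum of all $C\ge0$ such that, for all $\epsilon,\delta>0$, some learner $(C+\epsilon,\delta)$-learns from finitely many samples.
\end{definition}

Finite pseudo-dimension implies $C^*(\ell)=0$ \cite{GR}. Hence each of our lower bounds also shows that a pseudo-dimension is infinite. For upper bounds we use Hoeffding's inequality and the following theorem of Pollard, with the usual measurability conventions.

\begin{theorem}[Uniform convergence {\cite[Theorem 9.1]{GKKW}}]
Let $0\le\ell\le U$. Suppose that for all $x_1,\dots,x_m$ the vectors $(\ell(\omega,x_i))_{i\le m}$, $\omega\in\Omega$, have an $\epsilon/8$-cover of size $\mathcal N$ in the maximum norm. Then, except with probability $8\mathcal N e^{-m\epsilon^2/(128U^2)}$, the sample mean of $\ell(\omega,\cdot)$ is within $\epsilon$ of its expectation for every $\omega$.
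\end{theorem}

Our lower bounds use a standard planting argument, in the following form. We write $[n]=\{1,\dots,n\}$.

\begin{lemma}[Hiding a good parameter]
Fix $\ell_+>\ell_-\ge0$ and an integer $d\ge1$. Suppose that for every $n$ there are parameters $\omega_1,\dots,\omega_n$, Borel sets $I_1,\dots,I_n\subset\Omega$, and finitely supported distributions $P_S$ on $\Pi$, indexed by $S\subset[n]$, such that:
\begin{enumerate}
\item[1)] each $\omega\in\Omega$ lies in at most $d$ of the sets $I_i$;
\item[2)] $\mathbf E_{P_S}\ell(\omega_i,x)\le\ell_-$ for $i\in S$;
\item[3)] $\mathbf E_{P_S}\ell(\omega,x)\ge\ell_+$ for $\omega\notin\bigcup_{i\in S}I_i$.
\end{enumerate}
Then $C^*(\ell)\ge\ell_+-\ell_-$. More precisely, let $0\le C<\ell_+-\ell_-$ and $\delta>0$. For every $m$ and every learner using $m$ samples, there is a finitely supported distribution on which its error exceeds $C$ with probability at least $1-\delta$.
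\end{lemma}

\section{Irreducible error of gradient descent algorithm}

An instance is a pair $x=(f,z_0)$, where $f:\R^N\to\R$ has minimizer $z^*$ and $N\ge2$. The parameter is $\rho\in[\rho_l,\rho_u]$, with $0<\rho_l<\rho_u$. The iterates are defined for all $j\ge0$ by
\[
z_{j+1}=z_j-\rho\nabla f(z_j).
\]
The algorithm stops when the gradient norm is at most $\nu$. The two costs are
\begin{equation}\label{eq:costs}
M(\rho,x)=\min\{j\ge0:\|\nabla f(z_j)\|\le\nu\},\qquad
c(\rho,x)=\sum_{j=1}^{M(\rho,x)}\|z_j-z^*\|.
\end{equation}
For fixed $L$, $Z>\nu/L$ and $\beta\in(0,1)$, the set $\Pi$ consists of the instances satisfying the following assumption of \cite{GR,JLC}.

\begin{assumption}
\begin{enumerate}
\item[1)] $f$ is convex and $\nabla f$ is $L$-Lipschitz.
\item[2)] $\|z_0-z^*\|\le Z$.
\item[3)] $\|z-\rho\nabla f(z)-z^*\|\le(1-\beta)\|z-z^*\|$ for all $z\in\R^N$ and $\rho\in[\rho_l,\rho_u]$.
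\end{enumerate}
\end{assumption}

It follows that $M\le H:=\lceil\log(\nu/(LZ))/\log(1-\beta)\rceil$ and $c\le ZH$. The paper \cite{JLC} also asks that $\|z_0-z^*\|>\nu$. Our upper bounds do not need this. Our hard instances have $\|\nabla f(z_0)\|>\nu$, so they satisfy it in units where $L\le1$; those of Theorem 7 satisfy it as they stand.

In Sections 3.1 and 3.2 we assume
\begin{equation}\label{eq:standing}
\rho_u\le1/L,\qquad \mu:=\beta/\rho_l<L.
\end{equation}
The second condition excludes only degenerate cases. If $\mu>L$ there are no instances, and if $\mu=L$ then $\nabla f(z)=L(z-z^*)$. Put
\[
\Lambda=\frac1\mu-\frac1L,\qquad k_u=\lceil\Lambda/\rho_u\rceil,\qquad k_l=\lfloor\Lambda/\rho_l\rfloor+1,\qquad Z_0=\frac{\nu}{\mu(1-\mu\rho_u)},
\]
\[
\Phi_u=\frac\nu\mu\sum_{i=1}^{k_u}(1-i\mu\rho_u),\qquad
\Phi_l=\frac\nu\mu\sum_{i=1}^{k_l}\max\Big\{1-i\mu\rho_l,\ \frac12\Big\}.
\]
We have $\Phi_u>0$, since $k_u\ge1$ and $k_u\rho_u<\Lambda+\rho_u\le1/\mu$.

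\subsection{Lower bounds for the two cost functions}

Assumption 1 forces the distance to $z^*$ to fall at every step, but the stopping test looks at the gradient. The gradient norm may equal $\nu$ on the whole annulus $\nu/L\le\|z-z^*\|\le\nu/\mu$. An arbitrarily small perturbation then decides whether a run stops on entering the annulus or has to cross it. The next lemma makes this decision independently for any number of step sizes, without losing convexity.

\begin{lemma}[Prescribing the step sizes that stop]
Let $Z>Z_0$, $\bar\rho\in(\rho_l,\rho_u]$, $k=\lceil\Lambda/\bar\rho\rceil$ and $\xi>0$. There is a nonempty open interval $I\subset(\rho_l,\bar\rho)$ with the following property. For any disjoint nondegenerate closed intervals $I_1,\dots,I_n\subset I$, with midpoints $\rho_1,\dots,\rho_n$, there are $C^\infty$ instances $x_S\in\Pi$ on $\R^2$, indexed by $S\subset[n]$, such that:
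\begin{enumerate}
\item[1)] if $i\in S$, then $M(\rho_i,x_S)=1$ and $c(\rho_i,x_S)\le\nu/\mu$;
\item[2)] if $\rho\in[\rho_l,\bar\rho]\setminus\bigcup_{i\in S}I_i$, then
\[
M(\rho,x_S)\ge k+1,\qquad c(\rho,x_S)\ge\frac\nu\mu\sum_{i=0}^k(1-i\mu\bar\rho)-\xi.
\]
\end{enumerate}
\end{lemma}

Planar instances extend to $\R^N$ by adding $\frac L2\|y\|^2$ in new variables $y$ started at zero. Take $\bar\rho=\rho_u$, apply Lemma 1 with $d=1$ and $P_S$ the point mass at $x_S$, and let $\xi\to0$. This gives our first result.

\begin{theorem}[Lower bounds for GD]
If \eqref{eq:standing} holds and $Z>Z_0$, then $C^*(M)\ge k_u$ and $C^*(c)\ge\Phi_u$.
\end{theorem}

Theorem 2 contradicts \cite[Theorem 5]{JLC}. The gap is in the proof of \cite[Theorem 4]{JLC}, which keeps applying the Lipschitz estimate for iterates after one of the two runs has stopped and its iterates have been replaced by $z^*$. For $k_u\ge2$, Theorem 2 also contradicts \cite[Theorems 2 and 3]{JLC}. The bound of one iteration in those statements would be correct for the stopping test $\|z-z^*\|\le\nu$.

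Small steps take longer to cross the annulus. To exploit this, we mix in a rare instance that penalizes large steps.

\begin{lemma}[An instance that favors one step size]
Let $\rho_l<\rho_*<\bar\rho\le\rho_u$ with $\mu\rho_u<L\rho_*$, and let $K\ge1$ be an integer. There are an integer $j_0$ and an instance $x'$ on $\R^2$, which belongs to $\Pi$ for all large $Z$, such that $M(\rho,x')=j_0$ for $\rho$ near $\rho_*$, $M(\rho,x')\ge j_0$ for all $\rho$, and $M(\rho,x')\ge j_0+K$ for $\rho>\bar\rho$.
\end{lemma}

\begin{theorem}[Lower bound for GD with distant initial points]
If \eqref{eq:standing} holds and $\mu\rho_u\le L\rho_l$, then $\lim_{Z\to\infty}C^*(M)\ge\lceil\Lambda/\rho_l\rceil$.
\end{theorem}

The limit exists, possibly as $+\infty$, because $\Pi$ grows with $Z$. The next subsection shows that it is finite.

\subsection{Corrected guarantees for the two cost functions}

If the gradient norm barely changes over several steps, then the gradient itself barely changes. The run then follows an almost straight line, and such a line has limited length. This gives a replacement for \cite[Theorems 2 and 4]{JLC}. Put
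\[
\gamma_0=\frac{k_l\rho_l-\Lambda}{1/\mu+2k_l^2\rho_l}>0.
\]

\begin{lemma}[Error estimation of the cost functions]
Let $0<\gamma\le\gamma_0$, $x\in\Pi$ and $\rho,\rho'\in[\rho_l,\rho_u]$ with $|\rho-\rho'|\le\gamma\nu\beta/(L^2Z)$. Then
\[
M(\rho',x)\le M(\rho,x)+k_l,\qquad
c(\rho',x)\le c(\rho,x)+\Phi_l+\frac\nu\mu\big(H\gamma+2k_l\sqrt{k_l\gamma}\big).
\]
\end{lemma}

\begin{theorem}[Generalization guarantees for GD]
Assume \eqref{eq:standing}. Empirical risk minimization on a grid $(k_l+\epsilon,\delta)$-learns for the cost $M$ from $\tilde O(H^2/\epsilon^2)$ samples. It $(\Phi_l+\epsilon,\delta)$-learns for the cost $c$ from $\tilde O(Z^2H^2/\epsilon^2)$ samples. In particular, $C^*(M)\le k_l$ and $C^*(c)\le\Phi_l$.
\end{theorem}

Here $\tilde O$ hides a factor logarithmic in $1/\epsilon$, $1/\delta$, $1/\gamma_0$ and the constants of the problem. Combining Theorems 2--4 gives the following.

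\begin{corollary}[Value of the irreducible error]
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[1)] If $\rho_u/\rho_l\le L/\mu$ and $\Lambda/\rho_l$ is not an integer, then
\[
\lim_{Z\to\infty}C^*(M)=\Big\lceil\frac1\beta-\frac1{L\rho_l}\Big\rceil.
\]
\item[2)] If $\Lambda/\rho_l$ is not an integer, $k_l\beta\le1/2$ and $Z>\nu/(\mu(1-\beta))$, then
\[
\lim_{\rho_u\downarrow\rho_l}C^*(c)=\frac{\nu\rho_l}\beta\sum_{i=1}^{k_l}(1-i\beta).
\]
\item[3)] If $[\rho_l,\rho_u]=[1/(2L),1/L]$, $\beta<1/4$ and $Z\ge\nu/(L\beta)$, then
\[
\frac{\nu}{32L\beta^2}\le C^*(c)\le\frac{\nu}{2L\beta^2}.
\]
\end{enumerate}
\end{corollary}

On the interval $[1/(2L),1/L]$ with non-integer $1/\beta>4$, part 1) gives the value $\lceil1/\beta\rceil-2$.

\subsection{Learning complexity on analytic instances}

The guarantee with arbitrary $C>0$ can be recovered for GD under more regularity.

\begin{definition}[Uniform analyticity]
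A function $f:\R^N\to\R$ is $A$-analytic if it extends holomorphically to the tube $\{z\in\mathbb C^N:\|\operatorname{Im}z\|<1/A\}$ and its Hessian has operator norm at most $A$ there.
\end{definition}

\begin{theorem}[Generalization guarantees for GD on analytic instances]
Fix $A,\lambda>0$ and any interval $[\rho_l,\rho_u]$. Restrict $\Pi$ to instances whose objective is $A$-analytic and $\lambda$-strongly convex. Then $C^*(M)=C^*(c)=0$. For either cost and $\epsilon,\delta\in(0,1/2)$, one can $(\epsilon,\delta)$-learn from $O(\epsilon^{-2}\log(1/(\epsilon\delta)))$ samples. The implied constant depends only on $A,\lambda,L,Z,\beta,\nu,\rho_u$, and not on the dimension.
\end{theorem}

\section{Irreducible error of conjugate gradient algorithm}

The CG recursion of \cite{JLC} has parameter $\omega=(\rho,\eta)\in\Omega=[\rho_l,\rho_u]\times[\eta_l,\eta_u]$, with $\eta_l<\eta_u$. Its iterates are
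\[
z_1=z_0-\rho\nabla f(z_0),\qquad z_{j+1}=z_j-\rho\nabla f(z_j)-\eta(z_j-z_{j-1})\quad(j\ge1).
\]
The costs $M(\omega,x)$ and $c(\omega,x)$ are defined as in \eqref{eq:costs}. In \cite{JLC} one has $\eta>0$, while the usual momentum method has $\eta<0$. Our results cover both signs.

\begin{assumption}
Parts 1) and 2) of Assumption 1 hold, and $\|z_{j+1}-z^*\|\le(1-\beta)\|z_j-z^*\|$ for all $\omega\in\Omega$ and $0\le j<M(\omega,x)$.
\end{assumption}

We read the progress condition of \cite[Assumption 2]{JLC} along the run. It cannot hold for arbitrary pairs of points when $\eta\ne0$, as the pair $z_j=z^*\ne z_{j-1}$ shows.

The lower bounds of Theorem 2 persist for small conjugate parameters.

\begin{theorem}[Lower bounds for CG on smooth convex instances]
Assume \eqref{eq:standing} and $Z>Z_0$, and let $C<\Phi_u$. There is $\eta^*>0$ such that, whenever $[\eta_l,\eta_u]\subset[-\eta^*,\eta^*]$, CG on the instances satisfying Assumption 2 has $C^*(M)\ge k_u$ and $C^*(c)\ge C$.
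\end{theorem}

Theorem 9 of \cite{JLC} compares the learner only with the best parameter in a finite grid, and it is unaffected. Theorem 6 refutes the guarantee for the full parameter set, which is stated in the introduction of that paper.

One might expect analyticity to help here as it does for GD. With one parameter, it bounds the number of values at which an iterate lies exactly on the stopping threshold. With two parameters these values can form a curve. We build an analytic function for which $\|\nabla f(z_2)\|$ touches $\nu$ from above along such a curve. Small analytic perturbations then select arbitrary parts of the curve.

\begin{theorem}[Separation of CG from GD]
There is an absolute constant $\eta^*>0$ with the following property. Let $\nu>0$, $[\rho_l,\rho_u]=[1/2,3/2]$ and $-\eta^*\le\eta_l<\eta_u\le\eta^*$, and put $L=5/4$ and $\beta=1/10$. There are constants $A,Z$ and a set of instances on $\R^3$ that are $A$-analytic, satisfy $\frac12I\preceq\nabla^2f\preceq\frac54I$, and satisfy Assumptions 1 and 2, on which
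\[
C^*(M)=C^*(c)=0\ \text{ for GD},\qquad C^*(M)\ge1,\ \ C^*(c)\ge\nu/2\ \text{ for CG}.
\]
\end{theorem}

\section{Conclusion}

Replacing the number of iterations by a sum of distances does not remove the additive error in learning GD and CG. That error comes from the stopping test. For GD with step sizes at most $1/L$, it is governed by the cost of crossing a region of constant gradient norm. Uniform analyticity and strong convexity remove it for GD, but not in general for CG.

Three questions remain open. Our bounds on $C^*(c)$ meet exactly only in the regime of Corollary 1(2), and they drift apart when $\rho_u/\rho_l$ is large. We have not determined the irreducible error of GD for step sizes above $1/L$. For CG we have proved lower bounds only, and only for small conjugate parameters.

\begin{thebibliography}{99}
\bibitem{BSV} M.-F. Balcan, T. Sandholm and E. Vitercik. Refined bounds for algorithm configuration: The knife-edge of dual class approximability. ICML, 2020. arXiv:2006.11827.
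\bibitem{Berthold} T. Berthold. Measuring the impact of primal heuristics. \emph{Operations Research Letters} 41, 2013.
\bibitem{DT} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming} 145, 2014.
\bibitem{GR} R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. \emph{SIAM Journal on Computing} 46, 2017. arXiv:1511.07147.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{JLC} X. Jiao, J. Liu and Z. Chen. Learning complexity of gradient descent and conjugate gradient algorithms. arXiv:2412.13473, 2024.
\bibitem{LNN} T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
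\bibitem{NN} A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
\bibitem{Polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics} 4, 1964.
\bibitem{S25} D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084, 2025.
\bibitem{S26} D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
\bibitem{WYWG} X. Wang, S. Yuan, C. Wu and R. Ge. Guarantees for tuning the step size using a learning-to-learn approach. ICML, 2021. arXiv:2006.16495.
\end{thebibliography}

\newpage
\appendix

\section{Notation Table}
\begin{center}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
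$M$, $c$ & Number of iterations; sum of distances to $z^*$.\\ \hline
$C^*(\ell)$ & Irreducible error for the cost $\ell$.\\ \hline
$\nu$, $Z$ & Stopping tolerance; bound on the initial distance.\\ \hline
$L$, $\beta$ & Smoothness constant; guaranteed progress per step.\\ \hline
$\mu$, $\Lambda$ & $\beta/\rho_l$ and $1/\mu-1/L$.\\ \hline
$k_u$, $\Phi_u$ & Lower bounds on $C^*(M)$ and $C^*(c)$ for GD.\\ \hline
$k_l$, $\Phi_l$ & Upper bounds on $C^*(M)$ and $C^*(c)$ for GD.\\ \hline
\end{tabular}
\end{center}

\section{Proof of Lemma 1}
\begin{proof}
Choose $p\in(0,1/d)$ with $(1-dp)\ell_+-\ell_->C$. Define $\mathcal D_0$ by putting each index into $S$ independently with probability $p$, and then drawing an instance from $P_S$. Define $\mathcal D_i$ in the same way, but conditioned on $i\in S$.

Under $\mathcal D_i$, the parameter $\omega_i$ has expected cost at most $\ell_-$. A parameter $\omega\notin I_i$ lies in $\bigcup_{i'\in S}I_{i'}$ with probability at most $dp$. Its expected cost is therefore at least $(1-dp)\ell_+$, and its error exceeds $C$.

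Let $\hat\omega$ be the output of the learner, and let $\Pr_i$ refer to $m$ draws from $\mathcal D_i$. Then $\Pr_i$ is $\Pr_0$ conditioned on the event that all $m$ sets contain $i$. This event has probability $p^m$, so
\[
\sum_{i=1}^n\Pr\nolimits_i[\hat\omega\in I_i]\le p^{-m}\sum_{i=1}^n\Pr\nolimits_0[\hat\omega\in I_i]\le dp^{-m}.
\]
For $n\ge dp^{-m}/\delta$, some $i$ has $\Pr_i[\hat\omega\in I_i]\le\delta$.
\end{proof}

\section{Proof of Lemma 2}
\begin{proof}
\emph{Step 1: a radial function.} Choose $\mu<\mu'<L'<L$, with $\mu'$ close to $\mu$ and $L'$ close to $L$. Then choose a small $w>0$. Put
\[
r_-=\frac\nu{L'},\quad r_+=\frac\nu{\mu'},\quad R_i=r_+-2w-i\bar\rho(\nu+w),\quad r_0=\frac{R_0}{1-\mu'\bar\rho}.
\]
Since $(k-1)\bar\rho<\Lambda$ and $Z>Z_0$, the choices can be made so that $r_->2w$ and
\begin{equation}\label{eq:radii}
R_{k-1}>r_-+w,\qquad r_++2w<r_0\le Z,\qquad \sum_{i=0}^kR_i\ge\frac\nu\mu\sum_{i=0}^k(1-i\mu\bar\rho)-\xi.
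\end{equation}

Extend $r\mapsto\max\{\mu'r,\min\{\nu,L'r\}\}$ from $r\ge0$ to an odd function. Let $\varphi$ be its convolution with a smooth even probability density supported in $[-w,w]$. Then $0\le\varphi'\le L'$ and
\[
\varphi(r)=\begin{cases}L'r,&0\le r\le r_--w,\\ \nu,&r_-+w\le r\le r_+-w,\\ \mu'r,&r\ge r_++w.\end{cases}
\]
The convolution changes values by at most $L'w$. So for small $w$ there is $\mu''>\mu$ with $\mu''\le\varphi(r)/r\le L'$ for all $r>0$.

The function $F(z)=\int_0^{\|z\|}\varphi$ is $C^\infty$. In polar coordinates $(r,\theta)$, its Hessian has the radial eigenvalue $\varphi'(r)$ and the tangential eigenvalue $\varphi(r)/r$. A gradient step multiplies $z$ by $1-\rho\varphi(r)/r\in[0,1-\rho_l\mu'']$, and $\rho_l\mu''>\beta$. Fix $\beta<\beta'<\beta''<\rho_l\mu''$.

\emph{Step 2: the first step records $\rho$ as an angle.} Let $z_0=(r_0,0)$. Choose a closed disc centered at $z_0$ and contained in $\{\|z\|>\max\{r_++2w,(1-\beta)r_0\}\}$. Let $B$ be smooth and supported in this disc, with $\nabla B(z_0)=(0,-1)$. On the disc, $\nabla^2F=\mu'I$ and $\|\nabla F\|>\nu$.

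Fix $\sigma\in(0,w/\bar\rho)$ so small that $F+\sigma B$ is convex and $L$-smooth, has gradient norm above $\nu$ on the disc, and satisfies Assumption 1.3 with $\beta''$. The first iterate is
\[
z_1(\rho)=\big((1-\mu'\rho)r_0,\ \sigma\rho\big).
\]
Its polar angle $\theta(\rho)\in(0,\pi/2)$ is strictly increasing in $\rho$. We have $\|z_1(\rho)\|\ge R_0$ for $\rho\le\bar\rho$, and $\|z_1(\bar\rho)\|<r_+-w$. Let $I\subset(\rho_l,\bar\rho)$ be a nonempty open interval on which $\|z_1(\rho)\|<r_+-w$. None of these choices depends on $n$.

\emph{Step 3: marking directions.} Let $J=[r_--w,r_++w]$. Let $\chi$ be smooth, equal to $1$ near $J$, and zero outside $[r_--2w,r_++2w]$. For $S\subset[n]$, choose a smooth function $h_S$ on the circle such that $h_S-1$ is supported in $\bigcup_{i\in S}\theta(I_i)$, and $h_S=-1$ near $\theta(\rho_i)$ for each $i\in S$. Define
\[
f_S=F+\sigma B+\tau\chi(r)\,r\,h_S(\theta),\qquad x_S=(f_S,z_0).
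\]
We choose a single $\tau\in(0,w)$, small enough for all of the finitely many sets $S$.

For $r\in J$, the Hessian of $f_S$ is diagonal in the polar frame, with entries
\[
\varphi'(r)\qquad\text{and}\qquad\frac{\varphi(r)+\tau(h_S+h_S'')(\theta)}{r}.
\]
The first entry does not involve $\tau$, and the second lies in $(0,L)$ for small $\tau$. On the rest of the support of $\chi$, the unperturbed Hessian is $L'I$ or $\mu'I$. Hence $f_S$ is convex and $L$-smooth for small $\tau$.

The last term of $f_S$ is supported in a compact set that misses the origin and the disc. So for small $\tau$, Assumption 1.3 holds with $\beta'$ and $z^*=0$. Thus $x_S\in\Pi$, the point $z_1(\rho)$ is unchanged, and no iterate after $z_0$ lies in the disc.

Outside the disc, at angles not in $\bigcup_{i\in S}\theta(I_i)$, the gradient of $f_S$ is radial, with radial component $\varphi_\tau=\varphi+\tau(r\chi)'$. This equals $\varphi+\tau$ on $J$, while $\varphi\ge\nu+\mu'w$ to the right of $J$. So for small $\tau$,
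\begin{equation}\label{eq:above}
\varphi_\tau(r)>\nu\qquad\text{for all }r\ge r_-+w.
\end{equation}

\emph{Step 4: the costs.} The algorithm does not stop at $z_0$. If $i\in S$, the gradient at $z_1(\rho_i)$ has norm $\nu-\tau$. Hence $M=1$ and $c=\|z_1\|<\nu/\mu$, which proves 1).

Now let $\rho\le\bar\rho$ lie outside $\bigcup_{i\in S}I_i$. By convexity and smoothness, $0\le\varphi_\tau'\le L$. Hence $r-\rho\varphi_\tau(r)$ is nonnegative, nondecreasing in $r$, and nonincreasing in $\rho$. The iterates therefore stay on the ray through $z_1$. If $\|z_{1+i}\|\ge R_i$ with $i<k$, then
\[
\|z_{2+i}\|\ge R_i-\bar\rho\,\varphi_\tau(R_i)=R_i-\bar\rho(\nu+\tau)\ge R_{i+1}.
\]
By induction,
\begin{equation}\label{eq:slow}
\|z_{1+i}\|\ge R_i\qquad(0\le i\le k).
\end{equation}
By \eqref{eq:radii} and \eqref{eq:above}, the algorithm stops at none of $z_1,\dots,z_k$. So $M\ge k+1$ and $c\ge\sum_{i=0}^kR_i$, which proves 2).
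\end{proof}

\section{Proof of Lemma 3}
\begin{proof}
Choose $\mu<\mu'<L'<L$ with $\mu'\rho_u<L'\rho_*$. Let $B$ be smooth and supported in the disc of radius $\beta/2$ about the origin, with $\nabla B(0)=(0,1/\rho_*-\mu')$. Put
\[
z_0=(1,\sigma),\qquad f(a,b)=\tfrac12(L'a^2+\mu'b^2)+\sigma B\big((a,b)-z_0\big).
\]
Fix $\sigma>0$ so small that $\mu I\preceq\nabla^2f\preceq LI$. Then $z^*=0$, and Assumption 1.3 holds because $\rho_u\le1/L$. All iterates after $z_0$ are at distance at least $\beta$ from $z_0$, so they see only the quadratic part. Also $z_1=(1-\rho L',\ \sigma(1-\rho/\rho_*))$.

For a large integer $j_0$, define $s$ by $sL'(1-\rho_*L')^{j_0-1/2}=\nu$. Let $x'$ have objective $s^2f(\cdot/s)$ and initial point $sz_0$. Its initial gradient has norm at least $sL'>\nu$. Its gradient at step $j\ge1$ is
\[
s\Big(L'(1-\rho L')^j,\ \ \mu'\sigma(1-\rho/\rho_*)(1-\rho\mu')^{j-1}\Big).
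\]
At $\rho=\rho_*$ the norm is strictly above $\nu$ for $j<j_0$ and strictly below $\nu$ for $j=j_0$. So $M=j_0$ near $\rho_*$.

If $\rho\le\rho_*+j_0^{-2}$ and $j<j_0$, the first coordinate is at least
\[
\nu(1-\rho_*L')^{-1/2}\big(1-O(j_0^{-2})\big)^{j_0},
\]
which exceeds $\nu$ for large $j_0$. So $M\ge j_0$ for these $\rho$.

If $\rho>\rho_*+j_0^{-2}$ and $1\le j\le j_0+K$, the absolute value of the second coordinate is at least a positive constant, independent of $j_0$ and $\rho$, times
\[
j_0^{-2}\Big(\frac{1-\rho_u\mu'}{1-\rho_*L'}\Big)^{j_0}.
\]
This tends to infinity. So $M\ge j_0+K$ for these $\rho$ when $j_0$ is large, and they then include every $\rho>\bar\rho$.
\end{proof}

\section{Proof of Theorem 3}
\begin{proof}
Let $k=\lceil\Lambda/\rho_l\rceil$. Choose $\bar\rho>\rho_l$ so close to $\rho_l$ that $\lceil\Lambda/\bar\rho\rceil=k$. Take $I$ from Lemma 2 and $\rho_*\in I$, so that $\mu\rho_u\le L\rho_l<L\rho_*$. Fix $\alpha\in(0,1)$, and take $x'$ and $j_0$ from Lemma 3 with $K\ge(k+1)/\alpha$. Let $Z$ be large enough that $x'\in\Pi$.

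For any $n$, place $I_1,\dots,I_n\subset I$ in a neighborhood of $\rho_*$ on which $M(\cdot,x')=j_0$. Let $P_S$ give mass $1-\alpha$ to $x_S$ and mass $\alpha$ to $x'$. For $i\in S$, the expected cost of $\rho_i$ is $1-\alpha+\alpha j_0$.

Every $\rho\notin\bigcup_{i\in S}I_i$ has expected cost at least $(1-\alpha)(k+1)+\alpha j_0$. For $\rho\le\bar\rho$ this follows from Lemma 2 and $M(\rho,x')\ge j_0$. For $\rho>\bar\rho$ it follows from the choice of $K$. Lemma 1 gives $C^*(M)\ge(1-\alpha)k$ for all large $Z$. Finally let $\alpha\to0$.
\end{proof}

\section{Proof of Lemma 4}
\begin{proof}
Take $z^*=0$ and write $k=k_l$. Since $k\rho_l-\Lambda\le\rho_l$, we have $\gamma\le1/(2k^2)$. A convex $L$-smooth function satisfies \cite[Theorem 2.1.5]{Nesterov}
\begin{equation}\label{eq:coco}
\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\ge\|\nabla f(z)-\nabla f(z')\|^2/L.
\end{equation}
Assumption 1.3 gives $\langle z-\rho_l\nabla f(z),z\rangle\le(1-\beta)\|z\|^2$. Together with \eqref{eq:coco}, this yields
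\begin{equation}\label{eq:secant}
\langle\nabla f(z),z\rangle\ge\max\big\{\mu\|z\|^2,\ \|\nabla f(z)\|^2/L\big\},\qquad\|z\|\le\|\nabla f(z)\|/\mu.
\end{equation}
By \eqref{eq:coco}, a gradient step of size at most $1/L$ is nonexpansive. Therefore, for all $j$,
\begin{equation}\label{eq:close}
\|z_j(\rho)-z_j(\rho')\|\le|\rho-\rho'|\sum_{i<j}LZ(1-\beta)^i\le\gamma\nu/L.
\end{equation}

Let $t=M(\rho,x)$, $y_i=z_{t+i}(\rho')$ and $v_i=\nabla f(y_i)$. By \eqref{eq:close}, $\|v_0\|\le(1+\gamma)\nu$. Applying \eqref{eq:coco} to $y_{i+1}=y_i-\rho'v_i$ gives $-\langle v_{i+1}-v_i,v_i\rangle\ge\|v_{i+1}-v_i\|^2$. Hence
\[
\|v_{i+1}-v_i\|^2\le\|v_i\|^2-\|v_{i+1}\|^2.
\]
In particular, $\|v_i\|$ is nonincreasing. Summing and using the Cauchy--Schwarz inequality, we find that if $n\le k$ and $\|v_n\|>\nu$, then
\begin{equation}\label{eq:flat}
\|v_i-v_{i'}\|^2\le3k\gamma\nu^2\qquad(0\le i,i'\le n).
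\end{equation}

\emph{Number of iterations.} Suppose that $\|v_k\|>\nu$, and put $e=v_k/\|v_k\|$. For $i<k$,
\[
\langle v_i,e\rangle=\frac{\|v_i\|^2+\|v_k\|^2-\|v_i-v_k\|^2}{2\|v_k\|}\ge\nu(1-2k\gamma)\ge0.
\]
By \eqref{eq:secant},
\[
\frac{(1+\gamma)\nu}{\mu}\ge\|y_0\|\ge\langle y_k,e\rangle+\rho'\sum_{i<k}\langle v_i,e\rangle>\frac\nu L+k\rho_l\nu(1-2k\gamma).
\]
This rearranges to $\gamma>\gamma_0$, a contradiction. So $n:=M(\rho',x)-t\le k$.

\emph{Sum of distances.} By \eqref{eq:close}, the terms of $c(\rho',x)$ with index at most $t$ sum to at most $c(\rho,x)+H\gamma\nu/\mu$. If $n\le0$ we are done. Otherwise $\|v_{n-1}\|>\nu$, and it remains to bound $\|y_1\|,\dots,\|y_n\|$.

Let $y(s)$, $0\le s\le n\rho'$, be the polygonal path with $y(i\rho')=y_i$. Its norm is nonincreasing, because \eqref{eq:secant} gives $\langle y_i-sv_i,v_i\rangle\ge0$ for $s\le1/L$. By \eqref{eq:flat},
\[
\|y(s)-(y_0-sv_0)\|\le s\nu\sqrt{3k\gamma}.
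\]
For $s\le1/(2\mu)$, \eqref{eq:secant} gives
\[
\|y_0-sv_0\|^2\le(1-2\mu s)\|y_0\|^2+s^2\|v_0\|^2\le(1-\mu s)^2\|v_0\|^2/\mu^2.
\]
Take $s=\min\{i\rho_l,1/(2\mu)\}\le i\rho'$. Then
\[
\|y_i\|\le\|y(s)\|\le\frac\nu\mu\Big(\max\Big\{1-i\mu\rho_l,\frac12\Big\}+2\sqrt{k\gamma}\Big).
\]
Summing over $1\le i\le n\le k$ completes the proof.
\end{proof}

\section{Proof of Theorem 4 and Corollary 1}
\begin{proof}[Proof of Theorem 4]
For the cost $M$ take $\gamma=\gamma_0$. For the cost $c$ take the largest $\gamma\le\gamma_0$ for which the last term in Lemma 4 is at most $\epsilon/2$. Let $G\subset[\rho_l,\rho_u]$ be a grid of spacing $\gamma\nu\beta/(L^2Z)$, so that $|G|\le1+LZ/(\gamma\nu\beta)$. By Lemma 4, the best grid point has error at most $k_l$ for $M$, and at most $\Phi_l+\epsilon/2$ for $c$.

Let $U=H$ for $M$ and $U=ZH$ for $c$. By Hoeffding's inequality, $\lceil8(U/\epsilon)^2\log(2|G|/\delta)\rceil$ samples estimate the expected costs of all grid points within $\epsilon/4$, with probability at least $1-\delta$. The empirical minimizer then loses at most a further $\epsilon/2$.
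\end{proof}

\begin{proof}[Proof of Corollary 1]
We have $\Lambda/\rho_l=1/\beta-1/(L\rho_l)$. If this is not an integer, its ceiling is $k_l$, and 1) follows from Theorems 3 and 4.

In 2), we have $k_u=k_l$ and $Z>Z_0$ when $\rho_u$ is close to $\rho_l$. Since $k_l\beta\le1/2$, $\Phi_l$ equals the stated sum, and $\Phi_u\to\Phi_l$.

In 3), put $\kappa=L/\mu=1/(2\beta)>2$. Then $Z_0<\nu/(L\beta)$, and $k_u=\lceil\kappa-1\rceil\in[\kappa/2,\kappa)$. The numbers $1-i/\kappa$, $1\le i\le k_u$, form a positive arithmetic progression whose first term exceeds $1/2$. Hence $\Phi_u\ge(\nu\kappa/L)(\kappa/8)=\nu/(32L\beta^2)$. Finally $k_l\le1/\beta$, so $\Phi_l\le\nu/(\mu\beta)=\nu/(2L\beta^2)$.
\end{proof}

\section{Proof of Theorem 5}
\begin{proof}
Constants in this proof depend only on $A,\lambda,L,Z,\beta,\nu,\rho_u$. Instances with $\|\nabla f(z_0)\|\le\nu$ have cost zero, so consider one with $\|\nabla f(z_0)\|>\nu$.

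For real $\rho_0\in[0,\rho_u]$ and $j\le H$, we have $\|\nabla f(z_j(\rho_0))\|\le G_0:=LZ(1+L\rho_u)^H$. Let $\rho$ be complex with $|\rho-\rho_0|\le1$. As long as $z_j(\rho)$ lies in the tube of Definition 3,
\[
\|z_{j+1}(\rho)-z_{j+1}(\rho_0)\|\le\big(1+(\rho_u+1)A\big)\|z_j(\rho)-z_j(\rho_0)\|+|\rho-\rho_0|G_0.
\]
By induction there are constants $w,G_1>0$ such that, for $|\rho-\rho_0|<w$ and $j\le H$, the iterates stay in the tube and $\|z_j(\rho)-z_j(\rho_0)\|\le G_1|\rho-\rho_0|$. Consequently the functions
\[
u_j(\rho)=\nabla f(z_j(\rho))^\top\nabla f(z_j(\rho))-\nu^2\qquad(1\le j\le H)
\]
are holomorphic and uniformly bounded on the complex $w$-neighborhood of $[0,\rho_u]$. Since $z_j'(0)=-j\nabla f(z_0)$,
\[
u_j'(0)=-2j\,\nabla f(z_0)^\top\nabla^2f(z_0)\nabla f(z_0)\le-2\lambda\nu^2.
\]

It follows that each $u_j$ has at most a constant number $P$ of zeros in $[0,\rho_u]$. Otherwise, by Montel's theorem, some sequence of such functions with zero counts tending to infinity would converge locally uniformly. The limit has nonzero derivative at $0$, so it has finitely many zeros near $[0,\rho_u]$, counted with multiplicity. This contradicts Hurwitz's theorem.

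Given $m$ instances, cut $[\rho_l,\rho_u]$ at all these zeros, of which there are at most $mHP$. On each remaining interval and for each instance, $M$ is constant and $c$ is $HG_1$-Lipschitz. So for either cost, the cost vectors have an $\epsilon/24$-cover of size $O(m+1/\epsilon)$.

By Theorem 1, $O(\epsilon^{-2}\log(1/(\epsilon\delta)))$ samples give uniform accuracy $\epsilon/3$ with probability at least $1-\delta$. Any step size whose sample mean is within $\epsilon/3$ of the infimum then has error at most $\epsilon$.
\end{proof}

\section{Proof of Theorem 6}
\begin{proof}
Use the instances from the proof of Lemma 2, with $\bar\rho=\rho_u$, $k=k_u$ and $\xi=(\Phi_u-C)/2$. We may assume $C>0$. The numbers $\beta'$, $w$, $r_-$ and $R_i$ do not depend on $n$.

Before CG stops, $\|z_j\|>\nu/L$. If $2Z\eta^*\le(\beta'-\beta)\nu/L$, induction on $j$ gives $\|z_j\|\le Z$ and
\[
\|z_{j+1}\|\le(1-\beta')\|z_j\|+2Z\eta^*\le(1-\beta)\|z_j\|.
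\]
So Assumption 2 holds.

Gradient steps are nonexpansive. Hence the CG iterates $z_1,\dots,z_{k+1}$ on $x_\emptyset$ differ from the GD iterates with the same $\rho$ by $O(\eta^*)$, with a constant depending only on $k$ and $Z$. By \eqref{eq:radii} and \eqref{eq:slow}, we can choose $\eta^*$, independently of $n$, so that
\[
\|z_j\|>r_-+w\quad(1\le j\le k),\qquad\sum_{j=1}^{k+1}\|z_j\|\ge\frac\nu\mu+C.
\]
By \eqref{eq:above} and the choice of $\sigma$, we have $\|\nabla f_\emptyset(z)\|>\nu$ whenever $\|z\|\ge r_-+w$. Thus $M(\omega,x_\emptyset)\ge k+1$ for all $\omega$.

Let $\tilde I_i$ be the set of $\omega$ for which one of the iterates $z_1,\dots,z_k$ on $x_\emptyset$ has its angle in $\theta(I_i)$. Each $\omega$ lies in at most $k$ of these sets. If $\omega\notin\bigcup_{i\in S}\tilde I_i$, then $\nabla f_S=\nabla f_\emptyset$ at $z_0,\dots,z_k$. Hence $M(\omega,x_S)\ge k+1$ and $c(\omega,x_S)\ge\nu/\mu+C$.

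The first step does not involve $\eta$. So for $i\in S$, the parameter $\omega_i=(\rho_i,\eta_l)$ has $M=1$ and $c\le\nu/\mu$. Lemma 1 with $d=k$ gives both bounds.
\end{proof}

\section{Proof of Theorem 7}
\begin{proof}
Let $\alpha>0$ be a sufficiently small absolute constant, and put $\eta^*=\alpha^2/2$. All constants in $O(\cdot)$ below are absolute. Replacing $(f,z_0)$ by $(\lambda^2f(\cdot/\lambda),\lambda z_0)$ multiplies iterates and gradients by $\lambda$ and preserves the Hessian bounds. It therefore suffices to treat one value of $\nu$, which we choose in Step 1.

\emph{Step 1: a quadratic.} Write $z=(a,b,y)$ and put
\[
T=\begin{pmatrix}1&\alpha&0\\ \alpha&0.9&0.3\\0&0.3&0.9\end{pmatrix},\qquad Q(z)=\frac12z^\top Tz+\frac a\alpha,\qquad z_0=0.
\]
Let $T_0$ be the matrix $T$ at $\alpha=0$. Its eigenvalues are $0.6$, $1$ and $1.2$. CG on $Q$ gives
\begin{equation}\label{eq:cg}
\begin{gathered}
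z_1=(-\rho/\alpha,\,0,\,0),\qquad\nabla Q(z_1)=\big((1-\rho)/\alpha,\,-\rho,\,0\big),\\
z_2(\omega)=\big(-\rho(2-\rho-\eta)/\alpha,\ \rho^2,\ 0\big).
\end{gathered}
\end{equation}
The map $\omega\mapsto z_2(\omega)$ is a homeomorphism from $\{\rho>0\}$ onto the half-plane $\{b>0,\ y=0\}$.

Let $\eta_0=(\eta_l+\eta_u)/2$ and $\omega_0=(1,\eta_0)$, an interior point of $\Omega$. Put
\[
g=\nabla Q(z_2(\omega_0))=(\alpha+\eta_0/\alpha,\ \eta_0-0.1,\ 0.3),\qquad\nu=\|g\|=10^{-1/2}+O(\alpha).
\]
The polynomial $s(a,b)=\|\nabla Q(a,b,0)\|^2-\nu^2$ is quadratic, and its quadratic form has eigenvalues in $[1/4,4]$. It vanishes at $z_2(\omega_0)$. Its gradient there is twice the first two coordinates of $Tg$, namely
\[
2\big(0.9\alpha+\eta_0/\alpha+\alpha\eta_0,\ \ \alpha^2+1.9\eta_0\big).
\]
Since $|\eta_0|\le\alpha^2/2$, this vector is nonzero and of size $O(\alpha)$. So $\min s=-r^2$ with $0<r=O(\alpha)$.

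Completing the square, we obtain affine coordinates $X=V((a,b)-(a_*,b_*))/r$, with $\|V\|,\|V^{-1}\|\le2$, in which
\[
s=r^2t,\qquad t=X_1^2+X_2^2-1.
\]
Since $b=1$ at a point of the circle $t=0$, we have $|b-1|\le2r(1+\|X\|)$.

\emph{Step 2: making the gradient norm touch $\nu$ along the circle.} Define
\[
D=b^2+t(t+1),\qquad E=\frac{bt}{0.6\,D},\qquad F=Q-r^3\sin(y/r)\,E.
\]
As polynomials in $X$, the numerator and denominator of $E$ have degrees at most $3$ and $4$, and coefficients $O(1)$. For real $X$ with $\|X\|\le2$ we have $D\ge(1-6r)^2-1/4\ge1/2$. For real $X$ with $\|X\|\ge2$ we have $D\ge\frac34\|X\|^4$.

Thus $D$ is at least a constant times $(1+\|X\|)^4$ on $\R^2$. An imaginary shift of size $\zeta\le1$ changes $D$ by $O(\zeta(1+\|X\|)^3)$. So $E$ is holomorphic and $O(1)$ on a tube of constant width in $X$. By Cauchy's estimates, its first and second derivatives in $X$ are $O(1)$ on a smaller such tube. It follows that
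\begin{equation}\label{eq:small}
\nabla F-\nabla Q=O(r^2),\qquad\nabla^2F-T=O(r)\qquad\text{on }\R^3,
\end{equation}
and that $F$ is $A_0$-analytic for some $A_0$.

On the plane $y=0$, the gradients of $F$ and $Q$ differ only in the third coordinate. That coordinate changes from $0.3b$ to $0.3b-r^2E$. Therefore
\begin{equation}\label{eq:touch}
\|\nabla F(a,b,0)\|^2-\nu^2=r^2t-0.6\,b\,r^2E+r^4E^2=\frac{r^2t^2(t+1)}{D}+r^4E^2\ge0,
\end{equation}
with equality when $t=0$. For $\omega\in\Omega$, the point $z_2(\omega)$ has $b\in[1/4,9/4]$. At such points $\sin b>0$ and $0.3b-r^2E>0.07$.

\emph{Step 3: marking points of the circle.} By the homeomorphism in Step 1, every neighborhood of $\omega_0$ contains infinitely many $\omega$ for which $z_2(\omega)$ lies on the circle $t=0$. Choose $n$ of them, $\omega_i=(\rho_i,\eta_i)$, in the interior of $\Omega$ and with $|\rho_i-1|\le\alpha^2$. Let $I_1,\dots,I_n\subset\Omega$ be disjoint open discs around them.

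Trigonometric polynomials of a large enough period are dense in the continuous functions on the compact set $z_2(\Omega)$. So for each $S\subset[n]$ there is one, $h_S(a,b)$, that is negative at $z_2(\omega_i)$ for $i\in S$ and positive on $z_2(\Omega\setminus\bigcup_{i\in S}I_i)$. Put
\[
f_S=F+\tau\sin(y)\sin(b)\,h_S(a,b),\qquad x_S=(f_S,z_0).
\]
The added term is entire, and its derivatives are bounded on every tube. By \eqref{eq:small}, we can choose $\tau>0$ so small that every $f_S$ is $(A_0+1)$-analytic and satisfies
\[
\tfrac12I\preceq\nabla^2f_S\preceq\tfrac54I,\qquad\nabla f_S-\nabla Q=O(\alpha)\qquad\text{on }\R^3.
\]
Our set of instances consists of all the $x_S$, for all $n$.

Both corrections to $Q$ have zero gradient on the line $b=y=0$. So \eqref{eq:cg} also holds for $f_S$, and the gradient norms at $z_0$ and $z_1$ are at least $1/2>\nu$. At $z_2$, the last correction adds $\tau\sin(b)h_S$ to the positive third coordinate of $\nabla F$, and changes nothing else. By \eqref{eq:touch}, for small $\tau$,
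\begin{equation}\label{eq:twothree}
M(\omega_i,x_S)=2\quad(i\in S),\qquad M(\omega,x_S)\ge3\quad\Big(\omega\notin\bigcup_{i\in S}I_i\Big).
\end{equation}

\emph{Step 4: the assumptions.} Let $z^*$ minimize $f_S$, and put $d_j=\|z_j-z^*\|$. Since $\|\nabla f_S(z_0)\|=1/\alpha$, we have $\nu<0.8/\alpha\le d_0\le Z:=2/\alpha$. By the Hessian bounds, a gradient step with $\rho\in[1/2,3/2]$ contracts the distance to $z^*$ by a factor $7/8$. So Assumption 1 holds, and Theorem 5 gives the claim for GD.

For CG, argue by induction on $j$. The momentum term has norm at most $2Z\eta^*=2\alpha$, and $d_j>\nu/L>1/5$ before the algorithm stops. Hence $d_{j+1}\le(7/8+10\alpha)d_j\le0.9\,d_j$. So Assumption 2 holds. Lemma 1 and \eqref{eq:twothree} now give $C^*(M)\ge1$ for CG.

\emph{Step 5: the sum of distances.} Put $u=(1-\rho)/\alpha$, and suppose first that $|u|\le10$. The minimizers of $f_S$ and $Q$ differ by $O(\alpha)$. So by \eqref{eq:cg}, $z_1-z^*=T_0^{-1}(u,-1,0)^\top+O(\alpha)$. Since $\rho=1+O(\alpha)$ and the momentum terms are $O(\alpha)$, we also have $z_{j+1}-z^*=(I-T_0)(z_j-z^*)+O(\alpha)$ for $j=1,2$. Up to errors $O(\alpha)$, this gives
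\[
z_1-z^*=\big(u,-\tfrac54,\tfrac5{12}\big),\qquad z_2-z^*=\big(0,-\tfrac14,\tfrac5{12}\big),\qquad z_3-z^*=\big(0,-\tfrac3{20},\tfrac7{60}\big).
\]
Let $c_0=(\sqrt{250}+\sqrt{34})/12<2$ be the sum of the first two norms at $u=0$. The third norm is $\sqrt{130}/60>0.19$.

At $\omega_i$ we have $|u|\le\alpha$. So by \eqref{eq:twothree}, $c(\omega_i,x_S)\le c_0+O(\alpha)$ for $i\in S$. If $\omega\notin\bigcup_{i\in S}I_i$ and $|u|\le10$, then $c(\omega,x_S)\ge c_0+0.19-O(\alpha)$. If $|u|>10$, the same lower bound holds because $d_1\ge\|\nabla f_S(z_1)\|/L>8$.

Lemma 1 gives $C^*(c)\ge0.19-O(\alpha)$. For small $\alpha$ we have $\nu/2<0.16$, and hence $C^*(c)\ge\nu/2$.
\end{proof}

\end{document}
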